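# Doubly exponentially small regions of attraction in networks of identical converters under matching control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jouini and Sun proved that a steady state set of a full-order multi-converter system is locally asymptotically stable under an eigenvalue condition. We determine how large a region of attraction this condition guarantees. We assume a mild bound on the output filter, sufficient DC-side damping, and a suitable DC input common to all converters. With these data fixed, we construct arbitrarily large bounded-degree networks of $n$ identical converters and identical lines in which the condition holds, yet a perturbation of size $2^{-2^{cn}}$ leads to another steady state. There, an angle difference has changed by more than $1/8$ rad. For fixed algebraic data and bounded degree, we prove a matching guarantee of $2^{-2^{O(n)}}$. When the eigenvalue condition is dropped, deciding local asymptotic stability is coNP-hard. The steady states we construct have large angle differences across some lines.

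## I. INTRODUCTION

Grids supplied by renewable sources contain many copies of a few converter designs. Their operating points are commonly certified through the eigenvalues of a linearized model. Such a certificate promises recovery from small disturbances, but it does not say how small they must be as the network grows.

*Literature review*: Matching control [2] makes a converter's frequency follow its DC voltage. Jouini and Sun [1] study networks of identical converters under this control, retaining the DC, filter and line dynamics. They show that a circle of steady states is locally asymptotically stable if the Jacobian has a simple zero eigenvalue and all other eigenvalues have negative real part. They estimate the region of attraction numerically for three converters and leave better estimates to future work.

Later decentralized certificates for grid-forming converters [3], [4] concern linear stability. For phase oscillator models, regions of attraction are estimated under phase cohesiveness in [5], and basin volumes are studied in [6]. Loss of stability with network size is studied for linear consensus in [7]. We know of no earlier converter network with fixed components whose region of attraction shrinks doubly exponentially.

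Deciding asymptotic stability is hard for general polynomial and trigonometric vector fields [8], [9]. So is finding nontrivial stable states of weighted Kuramoto networks [10]. Those reductions choose the vector field or the weights, whereas we may choose only the graph and the steady state.

We borrow three ideas. Twisted cycles, stiffened by parallel copies and joined through balanced sets of phases, appear in Sclosa's lossless Kuramoto networks [11]. Arithmetic with unit vectors goes back to Kempe [12]; see [13]. Repeated squaring is the standard source of doubly exponentially small numbers [14, Ex. 13].

*Contributions*: We address two questions about the stability theorem of [1]. i) How large a region of attraction does its eigenvalue condition guarantee? ii) Can that condition be relaxed to a tractable one that is also necessary?

Our examples use one filter satisfying Assumption 1 below, one line type, one suitably chosen DC input and one sufficiently large damping gain. None of these depends on the network.

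For the first question, Theorem V.1 gives bounded-degree networks in which a perturbation of size $2^{-2^{cn}}$ permanently changes an angle difference by more than $1/8$ rad. Theorem V.2 shows that this order is optimal for algebraic data. For the second question, Theorem V.3 shows that no polynomial-time necessary and sufficient test exists unless $\mathrm P=\mathrm{NP}$. The examples have large angle differences across some lines, so they do not limit guarantees restricted to small line angles.

The main obstacle is that the filters couple all converters to each other, and the losses destroy the gradient structure. Lemma III.1 overcomes it by factoring the steady state map, with constants independent of the network.

*Paper organization*: Section II recalls the model. Section III builds the networks, and Section IV analyzes their local dynamics. Section V proves and discusses the main results.

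*Notation*: Norms are Euclidean, $\circ$ is the entrywise product, $j^2=-1$, and $J_f$ is the Jacobian of $f$. The letter $c$ denotes small positive constants. These constants, and those in $O(\cdot)$, never depend on the size of the network. Graphs are simple and connected.

## II. POWER SYSTEM MODEL UNDER MATCHING CONTROL

### A. Multi-converter dynamics

Consider a graph with $n\ge2$ nodes, incidence matrix $\mathcal B$ and Laplacian $\mathcal L=\mathcal B\mathcal B^\top$. We write $dq$ signals as complex numbers and put $e=(e^{j\gamma_k})_k$. The model [1, Eq. (3)] with a common input is

$$
\begin{aligned}
\dot\gamma&=\eta\tilde v,\\
C_{dc}\dot{\tilde v}&=-K_p\tilde v-\tfrac\mu2\operatorname{Re}(\bar e\circ i)+i_{dc}^*\mathbf 1,\\
L\,\dot i&=-Z_Ri+\tfrac\mu2e\circ(v_{dc}^*\mathbf 1+\tilde v)-v,\\
C\dot v&=-Z_Cv+i-\mathcal Bi_\ell,\\
L_\ell\,\dot i_\ell&=-Z_\ell i_\ell+\mathcal B^\top v .
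\end{aligned}\tag{1}
$$

Here $\tilde v$ is the DC voltage deviation, $Z_R=R+j\omega^*L$, $Z_C=G+j\omega^*C$ and $Z_\ell=R_\ell+j\omega^*L_\ell$. All real parameters are positive. We call them the *data*.

The state is $z=(\gamma,\tilde v,x)$ with $x=(i,v,i_\ell)$. By rotational symmetry, every steady state $z^*$ lies on a circle of steady states
$$\mathcal S(z^*)=\{(\gamma^*+\theta\mathbf 1,\,0,\,e^{j\theta}x^*):\theta\in\mathbb S^1\}.$$

**Definition II.1.** A steady state $z^*$ satisfies the *eigenvalue condition* if its Jacobian has a simple zero eigenvalue and all other eigenvalues have negative real part. In that case, $\operatorname{gap}(z^*)$ is the distance of the other eigenvalues from the imaginary axis. The number $\operatorname{rad}(z^*)$ is the largest $\rho$ such that every solution starting at distance less than $\rho$ from $\mathcal S(z^*)$ converges to $\mathcal S(z^*)$.

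By [1, Thm. IV.3], the eigenvalue condition implies $\operatorname{rad}(z^*)>0$.

### B. Steady state map

For frozen angles and $\tilde v=0$, the AC states have a unique equilibrium $x_{ss}(\gamma)$, which is linear in $e$. It satisfies $\frac\mu2i=Y(\mathcal L)e$, where

$$Y(\lambda)=\frac{\mu^2v_{dc}^*/4}{Z_R+(Z_C+\lambda/Z_\ell)^{-1}}=Y(\infty)-\frac{\kappa}{\lambda+\sigma},$$
$$\kappa=\frac{\mu^2v_{dc}^*Z_\ell}{4Z_R^2},\qquad \sigma=Z_\ell(Z_C+Z_R^{-1}).$$

Both factors of $\sigma$ have positive real part, so $\sigma\notin(-\infty,0]$. Steady states correspond to zeros of
$$F(\gamma)=\operatorname{Re}\big(\bar e\circ Y(\mathcal L)e\big)-i_{dc}^*\mathbf 1 .$$

Put $\tilde x=x-x_{ss}(\gamma)$ and regard $r=(\tilde v,\tilde x)$ as a real vector. Then (1) becomes exactly

$$\dot\gamma=\mathsf Cr,\qquad \dot r=\mathsf M(\gamma)r-\mathsf BF(\gamma).\tag{2}$$

Here $\mathsf Cr=\eta\tilde v$ and $\mathsf BF=(F/C_{dc},0)$, while $\dot r=\mathsf Mr$ stands for
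$$C_{dc}\dot{\tilde v}=-K_p\tilde v-\tfrac\mu2\operatorname{Re}(\bar e\circ\tilde\imath),\qquad \dot{\tilde x}=\mathcal A\tilde x+\mathcal E(e\circ\tilde v).$$

The matrix $\mathcal A$ describes the unforced AC circuit. Decay of the stored energy gives $\|\exp(\mathcal At)\|=O(\exp(-2\nu_0t))$ on every graph, where $2\nu_0=\min\{R/L,G/C,R_\ell/L_\ell\}$. Hence $\|\mathcal A^{-1}\|=O(1)$, and the constant matrix $\mathcal E$ has norm $O(1)$.

**Assumption 1.** $|Z_RZ_C|\le1/\sqrt2$.

For the parameters in [1, Table I] at 50 Hz, this product is about $0.025$.

Let $\beta=-\operatorname{Im}Y$. Assumption 1 gives $0<\arg(1+Z_RZ_C)\le\pi/4$. The numbers $\sigma/\kappa$ and $\sigma^2/\kappa$ are positive multiples of $Z_R(1+Z_RZ_C)$ and $Z_\ell(1+Z_RZ_C)^2$. Thus $\kappa/\sigma$ and $\kappa/\sigma^2$ have negative imaginary parts. From
$$\beta(\lambda)-\beta(0)=-\lambda\,\frac{\lambda\operatorname{Im}(\kappa/\sigma)+|\sigma|^2\operatorname{Im}(\kappa/\sigma^2)}{|\lambda+\sigma|^2}$$
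we obtain

$$\beta'(0)>0,\qquad \inf_{\lambda\ge\lambda'}\beta(\lambda)>\beta(0)\quad\text{for every }\lambda'>0.\tag{3}$$

## III. CONSTRUCTION OF THE NETWORKS AND THEIR STEADY STATES

### A. The network of a linkage

Let $q$ be a multiple of 4, and put $\zeta=e^{2\pi j/q}$ and $\lambda_t=2-2\cos(2\pi t/q)$. We fix $q$ so large that $\beta'(\lambda_1)>0$ and

$$\tfrac12\big[\beta(\lambda+\lambda_{t+1})+\beta(\lambda+\lambda_{t-1})\big]-\beta(\lambda_1)\ge c_0>0\tag{4}$$

whenever $\lambda\ge1$, or $\lambda=0$ and $t\not\equiv0\pmod q$.

Such a $q$ exists. For large $q$, (3) gives $\beta>\beta(\lambda_1)$ on $(\lambda_1,\infty)$, with a uniform margin on $[1,\infty)$. This settles every case except $\lambda=0$, $t=\pm1$. In that case the left side of (4) is $\beta'(0)\lambda_1+O(\lambda_1^2)>0$.

Consider a connected system of homogeneous linear equations in unit complex unknowns. Suppose each equation has six terms, with coefficients in $\{\pm1,\pm j\}$. An unknown may be repeated within an equation, but only with the same coefficient. Give every occurrence its own copy $u_k$, $1\le k\le\nu$. Join the copies of each unknown along a path by equations $u_k-u_{k'}=0$. We call the resulting system $Uu=0$ a *linkage*. Each column of $U$ meets one row with six entries and at most two rows with two entries, so $\|U\|^2\le10$.

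The *network* of the linkage has nodes $(k,t,l)$, with $t\in\mathbb Z_q$ and $0\le l\le p$. Nodes with $l=0$ are *hubs*, and the others are *leaves*. There are two kinds of lines.

- For fixed $k$, the nodes form a *fiber*. It is the Cartesian product of the $q$-cycle and the star with center $0$ and $p$ leaves.
- For each row $\varrho$ and each pair $k\ne k'$ in its support, we join $(k,t,0)$ to $(k',t',0)$, where $\zeta^{t'}=-\bar U_{\varrho k}U_{\varrho k'}\zeta^t$.

If two rows share two columns, their coefficient ratios there are $1$ and $-1$, so no line is repeated. The graph is connected, has $n=\nu q(p+1)$ nodes, and has maximum degree at most $p+9$.

Let $E$ restrict vectors to the hubs. Write $\mathcal L=\mathcal L_0+E^\top\Gamma E$, where $\mathcal L_0$ is the Laplacian of the fibers. Denote the hub vector $(u_k\zeta^t)$ by $u\otimes\zeta$. A row $\varrho$ with $s$ entries contributes $\zeta^t[(s-2)u_k+\bar U_{\varrho k}(Uu)_\varrho]$ to $\Gamma(u\otimes\zeta)$ at each $k$ in its support. Hence

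$$(\Gamma-4I)(u\otimes\zeta)=(U^HUu)\otimes\zeta\qquad\text{for all }u\in\mathbb C^\nu.\tag{5}$$

### B. Factorization of the steady state map

For a constant $\delta$ chosen below, we lift the angles to $\mathbb R^n$ and write

$$\gamma_{k,t,l}=\vartheta_k+2\pi t/q+\delta\,\mathbf 1_{l=0}+\psi_{k,t,l},\tag{6}$$

where $\psi$ has zero sum on every fiber. With $u=e^{j\vartheta}$, define the residual
$$\Phi(\gamma)=(Uu,\psi),$$
regarded as a real vector. Since $q(p+1)\ge10$, we have $\|J_\Phi\|\le1$.

**Lemma III.1 (Factorization).** *Under Assumption 1, there are $p$, $\delta$, $i_{dc}^*>0$ and $\varpi\in[\frac12,2]$, independent of the linkage, with the following property. Let $\Pi$ be diagonal, with entries $\varpi$ at hubs and $1$ at leaves. Then*

$$\Pi F=J_\Phi^\top A\,\Phi+F_2,\tag{7}$$

*where $A=A(\gamma)$ satisfies $A+A^\top\succeq cI$ and $\|A\|=O(1)$, and*
$$|F_2|=O(|\Phi|^2),\qquad\|J_{F_2}\|=O(|\Phi|).$$
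*Derivatives of $F$, $\Phi$ and $A$ of each fixed positive order are $O(1)$. If the other data are algebraic, so is $i_{dc}^*$.*

*Proof.* In this proof, constants are also independent of $p$.

*Step 1: hubs are stiff.* Let $\mathcal L_1=\mathcal L_0+4E^\top E$. Let $\mathcal R,\mathcal R_0,\mathcal R_1$ be the inverses of $\mathcal L+\sigma I$, $\mathcal L_0+\sigma I$ and $\mathcal L_1+\sigma I$. They are complex symmetric and have norm $O(1)$.

If $v=\mathcal Rf$, then $v^H\mathcal Lv=v^Hf-\sigma|v|^2=O(|f|^2)$. Comparing each hub with its leaves gives $p|Ev|^2\le2v^H\mathcal Lv+2|v|^2$. The same argument applies to $\mathcal R_0$. By the resolvent identity,

$$\|E\mathcal R\|=\|\mathcal RE^\top\|=O(p^{-1/2}),\qquad\|\mathcal R-\mathcal R_0\|=O(1/p).\tag{8}$$

*Step 2: equal powers.* Consider vectors equal to $u_k\zeta^t\chi_0$ at hubs and $u_k\zeta^t\chi_1$ at leaves. With $\sigma_1=\sigma+\lambda_1$, the matrix $\mathcal R_1$ acts on the profile $\chi=(\chi_0,\chi_1)$ by

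$$\mathsf R=\frac1\Delta\begin{pmatrix}\sigma_1+1&p\\1&\sigma_1+4+p\end{pmatrix},\qquad\Delta=p\sigma_1+(\sigma_1+1)(\sigma_1+4).$$

The same holds with $\zeta^{-t}$ in place of $\zeta^t$. Put $\varkappa=\kappa/\Delta$, and let $D$ be diagonal with hub and leaf entries
$$D_0=Y(\infty)-\varkappa(\sigma_1+1+pe^{-j\delta}),\qquad D_1=Y(\infty)-\varkappa(\sigma_1+4+p+e^{j\delta}).$$
Then
$$\operatorname{Re}(D_1-D_0)=\operatorname{Re}\big[(\kappa/\sigma_1)(e^{-j\delta}-1)\big]+O(1/p).$$

By (4), $\operatorname{Im}(\kappa/\sigma_1)=\beta(\lambda_1)-\beta(\infty)<0$. So $\operatorname{Re}(D_1-D_0)$ vanishes at some $\delta=O(1/p)$. Fix this $\delta$, and set
$$i_{dc}^*=\operatorname{Re}D_0=\operatorname{Re}D_1 .$$

We have $D=Y(\lambda_1)I+O(1/p)$, so $i_{dc}^*>0$ for large $p$. For algebraic data, $e^{j\delta}$ solves a nontrivial polynomial equation with algebraic coefficients, so $i_{dc}^*$ is algebraic. With $\tilde Y=Y(\mathcal L)-D$, we now have
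$$F=\operatorname{Re}(\bar e\circ\tilde Ye).$$

*Step 3: two identities.* Let $\iota u$ be the vector with profile $(e^{j\delta},1)$. The matrix $Y(\mathcal L_1)-D$ acts on profiles by
$$\varkappa\begin{pmatrix}pe^{-j\delta}&-p\\-1&e^{j\delta}\end{pmatrix}.$$
It annihilates $(e^{j\delta},1)$. It maps $(\varpi e^{-j\delta},1)$ to $\theta_0(-pe^{-j\delta},1)$, where $\theta_0=\varkappa(e^{j\delta}-\varpi e^{-j\delta})$. We make $\theta_0$ real by choosing
$$\varpi=\frac{\operatorname{Im}(\varkappa e^{j\delta})}{\operatorname{Im}(\varkappa e^{-j\delta})}=1+O(1/p).$$

Let $\Theta$ be diagonal, with entries $-p\theta_0$ at hubs and $\theta_0$ at leaves. It is real, and its entries sum to zero on each star. Put $\langle\rho\rangle=E^\top(U^H\rho\otimes\zeta)$. From (5) and $\mathcal R=\mathcal R_1-\mathcal RE^\top(\Gamma-4I)E\mathcal R_1$, we obtain for all $u\in\mathbb C^\nu$

$$\tilde Y\,\iota u=\kappa\alpha_1\mathcal R\langle Uu\rangle,\qquad \tilde Y\,\Pi\,\overline{\iota u}=\Theta\,\overline{\iota u}+\kappa\alpha_2\mathcal R\,\overline{\langle Uu\rangle}.\tag{9}$$

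Here $\alpha_1$ and $\alpha_2$ are the hub entries of $\mathsf R(e^{j\delta},1)^\top$ and $\mathsf R(\varpi e^{-j\delta},1)^\top$. Both equal $1/\sigma_1+O(1/p)$. In the same way,

$$E\mathcal R\,\iota u=\alpha_1\big(u\otimes\zeta-E\mathcal R\langle Uu\rangle\big).\tag{10}$$

*Step 4: factorization.* Put $e_0=\iota u$ and $\rho=Uu$. Then $e=e_0\circ e^{j\psi}$, and $\tilde Ye=O(|\Phi|)$ by (9). Let $\Sigma=\tilde Y(e_0+je_0\circ\psi)$. We have $\Pi F=\Pi\operatorname{Re}(\bar e_0\circ\Sigma)+F_2$, where
$$F_2=\Pi\operatorname{Re}\big[(\bar e-\bar e_0)\circ\tilde Ye+\bar e_0\circ\tilde Y(e-e_0-je_0\circ\psi)\big].$$
This remainder satisfies the stated bounds.

Let $h$ be a real vector with fiber means $h^0$ and zero-sum part $\psi'$. Put $u'=ju\circ h^0$ and $\rho'=Uu'$, so that $J_\Phi h=(\rho',\psi')$. Then
$$h^\top\Pi\operatorname{Re}(\bar e_0\circ\Sigma)=-\operatorname{Im}\big[(\iota u'+je_0\circ\psi')^H\Pi\Sigma\big].$$

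Expand this using (9), (10) and $\tilde Y^\top=\tilde Y$. The terms containing $\Theta$ drop out, because $(\iota u')^H\Theta e_0=0$ and $(\iota u')^H\Theta(je_0\circ\psi)$ is real. What remains is

$$
\begin{aligned}
-\operatorname{Im}\Big[&\kappa\alpha_1\alpha_2\big(q\,\rho'^H\rho-\langle\rho'\rangle^H\mathcal R\langle\rho\rangle\big)+\kappa\alpha_2\langle\rho'\rangle^H\mathcal R(je_0\circ\psi)\\
&+\kappa\alpha_1(je_0\circ\psi')^H\Pi\mathcal R\langle\rho\rangle+(e_0\circ\psi')^H\Pi\tilde Y(e_0\circ\psi)\Big].
\end{aligned}
$$

Read this as a real bilinear form in arbitrary $(\rho',\psi')$ and $(\rho,\psi)$, and let $A$ be its matrix. This proves (7).

*Step 5: positivity.* Let $v$ have entries $u_k\zeta^t\psi_{k,t,l}$. By (8), the quadratic form of $A$ equals
$$q\beta'(\lambda_1)|\rho|^2+v^H\big(\beta(\mathcal L_0)-\beta(\lambda_1)I\big)v+O(p^{-1/2})(|\rho|^2+|\psi|^2).$$

On each fiber, expand $\psi$ in cycle harmonics and real eigenvectors of the star. The star eigenvalues are $0$, $1$ and $p+1$. Opposite harmonics have coefficients of equal modulus, and the constant mode is absent. Multiplication by $\zeta^t$ shifts each harmonic by one. By (4), the middle term is therefore at least $c_0|\psi|^2$. A large fixed $p$ now gives $A+A^\top\succeq cI$.

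Finally, all these maps are built from matrices of bounded norm and entrywise operations. The derivative bounds follow from $|f\circ f'|\le|f||f'|$. ∎

From now on, $p$ and $\delta$ are fixed. On networks of linkages, we use the input $i_{dc}^*$ of Lemma III.1. Every zero of $\Phi$ is then a steady state.

### C. Arithmetic with steady state angles

A *circuit* has real inputs $y_1,\dots,y_d$. Each gate defines a new variable as one of
$$\tfrac12,\qquad y+y',\qquad y-y',\qquad y/2,\qquad 2y^2,$$
where $y,y'$ are distinct earlier variables. Some variables are declared outputs. Products are available through $4yy'=(y+y')^2-(y-y')^2$.

We evaluate circuits only where all variables lie in $[-\frac12,\frac12]$. Let $S\ge1$ bound the derivative of any variable with respect to an additive error at any gate.

**Lemma III.2 (Circuits).** *A circuit can be translated in polynomial time into a linkage of proportional size, with a smooth map $\vartheta(\theta,y)\in\mathbb R^\nu$ having these properties.*

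*(a) Each $\vartheta_k-\theta$ is one of finitely many fixed smooth functions of a single circuit variable. There are $d+1$ marked indices at which $\vartheta_k$ equals $\theta$ and $\theta+\arcsin y_i$, $1\le i\le d$.*

*(b) For $u=e^{j\vartheta}$, the vector $Uu$ has one entry $6je^{j\theta}y'$ for each output $y'$. Its other entries vanish.*

*(c) Let $h\in\mathbb R^\nu$, and suppose the non-output rows of $U(ju\circ h)$ have norm at most $\varepsilon$. Then $h$ is within $O(\nu^3S\varepsilon)$ of the vector in $\operatorname{range}J_\vartheta$ that agrees with $h$ at the marked indices.*

*Proof.* We first reflect $u_1=u_0e^{j\phi}$, with $|\phi|\le\pi/6$, in $u_0$. Following Kempe's reversor, introduce unit unknowns $t_0,t_1,t_2,u_2$ and the six-term equations

$$u_0+2t_0-2ju_1-t_1=0,\qquad 2u_0+t_0+ju_2-2t_2=0.\tag{11}$$

Put $\varsigma=je^{j\phi}$ and $t=(2\varsigma-1)/(2-\varsigma)$. Both are nonreal and have modulus one. A solution of (11) is
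$$(t_0,t_1,t_2,u_2)=u_0\,(t,\;t\varsigma,\;t/\varsigma,\;e^{-j\phi}).$$
The ratios $t_1/t_0$ and $t_2/(ju_2)$ are nonreal. So the linearization of (11) determines the variations of the four new angles, with a uniformly bounded inverse.

Take a reference unknown $o=e^{j\theta}$. For each variable $y$, take $w_y=oe^{j\arcsin y}$ and its reflection $w_y^-$ in $o$. Then
$$[y]:=w_y-w_y^-=2joy .$$
The five gates, with new variable $y''$, become
$$2[y'']=2jo,\qquad[y'']=[y]\pm[y'],\qquad2[y'']=[y],$$
$$w_y^2/o+(w_y^-)^2/o-2o-j[y'']=0 .$$
In the last equation, the first two terms are new unknowns, obtained by reflecting $o$ in $w_y$ and in $w_y^-$. An output $y'$ receives the equation $3[y']=0$. Every equation has six terms, and the system is connected through $o$. This proves (a) and (b).

For (c), the entries of $h$ at copies of one unknown differ by at most $\nu\varepsilon$. Each linearized reflection therefore holds up to $O(\nu\varepsilon)$. Define the variation of a variable $y$ as $\sqrt{1-y^2}\,(h_{w_y}-h_o)$. These variations satisfy each linearized gate up to $O(\nu\varepsilon)$. Propagating the $O(\nu)$ errors gives an error of $O(\nu^2S\varepsilon)$ in each coordinate. ∎

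## IV. LOCAL DYNAMICS OF THE MULTI-CONVERTER SYSTEM

### A. Preliminaries

Let $J$ be a real $N\times N$ matrix with $\|J\|\le B$ whose eigenvalues have real part at most $-\alpha$, where $0<\alpha\le1\le B$. The operator $P\mapsto J^\top P+PJ$ has norm at most $2B$, and its determinant has modulus at least $(2\alpha)^{N^2}$. Its inverse therefore has norm at most $(B/\alpha)^{N^2}$, with respect to the Frobenius norm. The solution $P=\int_0^\infty\exp(J^\top t)\exp(Jt)\,dt$ of $J^\top P+PJ=-I$ thus satisfies

$$\frac{1}{2B}I\preceq P\preceq\sqrt N\,(B/\alpha)^{N^2}I.\tag{12}$$

### B. Stability of the linearized system

**Lemma IV.1.** *There is a $K_0$, independent of the linkage, such that the following holds for $K_p\ge K_0$. Fix $\gamma$, and let $Q\ne0$ be a real matrix of the same shape as $J_\Phi$, with $\|Q\|\le2$ and least nonzero singular value $s_Q$. Let the columns of $X$ be a basis of $\ker Q$, and put*
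$$\hat J=\begin{pmatrix}0&\mathsf C\\-\mathsf B\,\Pi^{-1}Q^\top AQ&\mathsf M\end{pmatrix}.$$

*(a) Every nonzero eigenvalue of $\hat J$ has real part at most $-\min\{\nu_0,\,c\,s_Q^2/K_p\}$.*

*(b) The kernel of $\hat J$ is $\ker Q\times\{0\}$, and zero is semisimple. There is a matrix $\mathcal D_0=\eta^{-1}K_p\Pi+O(1)$ such that*
$$\mathsf L(h,r)=(X^\top\mathcal D_0X)^{-1}X^\top\mathcal D_0\,(h-\mathsf C\mathsf M^{-1}r)$$
*satisfies $\mathsf L\hat J=0$, $\mathsf L(X,0)=I$ and, for all $f$,*

$$\mathsf L(0,\mathsf Bf)=(X^\top\mathcal D_0X)^{-1}X^\top\Pi f.\tag{13}$$

*Proof.* Constants in this lemma are independent of $K_p$. Let $(h,r)$ be an eigenvector with eigenvalue $s$, where $\operatorname{Re}s\ge-\nu_0$. Eliminating $\tilde v=sh/\eta$ and then $\tilde x$ gives $h\neq0$ and

$$\big(Q^\top AQ+s\mathcal D(s)\big)h=0,\qquad\mathcal D(s)=\eta^{-1}\Pi\big((K_p+C_{dc}s)I+\mathcal W(s)\big).\tag{14}$$

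Here $\mathcal W$ is the transfer matrix from $\tilde v$ to $\frac\mu2\operatorname{Re}(\bar e\circ\tilde\imath)$. It is $O(1)$ on this half-plane.

Normalize $h^H\Pi h=1$ and put $b=(Qh)^HA(Qh)$. Then $\operatorname{Re}b\ge c|Qh|^2$ and $|b|=O(|Qh|^2)$. For large $K_p$, multiplying (14) by $h^H$ first gives $|s|=O(1/K_p)$. It then gives $-s=\eta b/(K_p+O(1))$, and hence
$$\operatorname{Re}s\le-c|Qh|^2/K_p .$$

Suppose $s\ne0$, and let $h_0$ be the $\Pi$-orthogonal projection of $h$ onto $\ker Q$. By (14), $h_0^H\mathcal D(s)h=0$, so $|h_0|=O(1/K_p)$. Therefore $|Qh|\ge c\,s_Q$, which proves (a).

If $s=0$, then $Qh=0$ and $r=0$. Put $\mathcal D_0=\mathcal D(0)$. A Schur complement shows that $\mathsf M$ has a bounded inverse and that $-\mathsf C\mathsf M^{-1}\mathsf B=\mathcal D_0^{-1}\Pi$. The three identities follow. The first two exclude a Jordan chain at zero. ∎

We fix any $K_p\ge K_0$, on which constants may now depend. At a zero of $\Phi$, Lemma III.1 shows that the Jacobian of (2) is $\hat J$ with $Q=J_\Phi$. Consequently,

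$$\Phi=0\ \text{ and }\ \ker J_\Phi=\operatorname{span}\{\mathbf 1\}\quad\Longrightarrow\quad\text{the eigenvalue condition holds.}\tag{15}$$

### C. Slow motion of the nonlinear system

We next describe the motion when one equation of the linkage is slightly violated. Let $\Phi^\circ$ be $\Phi$ without that row. Let $\gamma_0(\xi)$ be a smooth family, where $\xi=(\theta,y)$ and $y$ ranges over an open subset of $\mathbb R^d$. Suppose that $\partial_\theta\gamma_0=\mathbf 1$, that $\Phi^\circ(\gamma_0)=0$, and that the remaining row equals $je^{j\theta}g(y)$ with $g$ real. Put
$$X=J_{\gamma_0},\qquad\tau=|g|+|\nabla g|,$$
where the gradient is taken in $\xi$.

**Assumption 2.** There are a fixed subspace $\mathcal C$ complementary to $\operatorname{range}X$ and numbers $n\le\Lambda_0\le\Lambda$ with the following properties. The derivatives of $\gamma_0$ of orders one to four have norm at most $\Lambda_0$. So does the map $X\xi'+h\mapsto\xi'$, $h\in\mathcal C$. Moreover, for $h\in\mathcal C$,

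$$|h|\le\Lambda\,|J_{\Phi^\circ}h|,\qquad|h\circ\partial_{y_i}\gamma_0|\le\Lambda_0\,|J_{\Phi^\circ}h|.\tag{16}$$

**Lemma IV.2 (Slow motion).** *Under Assumption 2, there is a number $T=\Lambda^{\operatorname{poly}(n)}$ with the following properties. Where $\tau<1/T$, there are smooth $h(\xi)$, $\mathsf L(\xi)$ and $P(\xi)$, with $|h|\le T$ and $I/T\preceq P\preceq TI$, such that*
$$(\gamma,r)=(\gamma_0+gh,\,0)+w,\qquad\mathsf Lw=0,$$
*defines local coordinates $(\xi,w)$ for $\tau+|w|<1/T$. Put $W=w^\top Pw$. At those of these points where also*

$$|g|\le c\Lambda_0^{-6}|\nabla g|,\tag{17}$$

*there is a vector $\mathsf v$ with $|\mathsf v|\le T\tau$ and $\nabla g^\top\mathsf v\ge\tau^2/T$ such that*

$$|\dot\xi+g\mathsf v|\le T(\tau+|w|)(\tau|g|+|w|),\tag{18}$$
$$\dot W\le-\tfrac12|w|^2+T\tau^2g^2.\tag{19}$$

*Proof.* The symbol $\hat O$ hides factors $\Lambda^{\operatorname{poly}(n)}$. We choose $T$ last, large enough to dominate all such factors. Unless indicated otherwise, $J_\Phi$ and $A$ are evaluated at $\gamma_0$.

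*Step 1: the transverse correction.* Write $\Phi(\gamma_0)=g\phi_0$, where $\phi_0$ has the single nonzero entry $je^{j\theta}$. Let $Q$ equal $J_\Phi$ on $\mathcal C$ and vanish on $\operatorname{range}X$. Since $J_\Phi X=O(\tau)$, we have $Q=J_\Phi+\hat O(\tau)$. By (16), $\ker Q=\operatorname{range}X$ and $s_Q\ge1/\Lambda$.

Positivity of $A$ gives a unique $h\in\mathcal C$ such that
$$Q^\top A\phi=0,\qquad\phi:=\phi_0+Qh .$$
Put $\alpha=\phi_0^\top A\phi=\phi^\top A\phi\ge c|\phi|^2$. Then $|\phi|=O(1)$. Since $|J_{\Phi^\circ}h|\le|\phi|$, we also have
$$1\le|\phi|+|h|\le(1+\Lambda)|\phi| .$$
Thus $1/\alpha=\hat O(1)$. The vector $h$ and its first two derivatives are $\hat O(1)$ as well.

*Step 2: the force.* At $\gamma_1=\gamma_0+gh$, we have $\Phi(\gamma_1)=g\phi+\hat O(g^2)$. By (7) and $Q^\top A\phi=0$,

$$F(\gamma_1)=\hat O(\tau|g|),\qquad\Pi J_F(\gamma_1)=Q^\top AQ+\hat O(\tau).\tag{20}$$

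We need a finer estimate for the tangential part. The vector $\partial_{y_i}\gamma_0$ is constant on fibers. Passing from $\gamma_0$ to $\gamma_1$ multiplies $u$ entrywise by $e^{jgh^0}$, where $h^0$ holds the fiber means of $h$. Hence (16) gives
$$J_\Phi(\gamma_1)\,\partial_{y_i}\gamma_0=(\partial_{y_i}g)\,\phi_0+O(\Lambda_0|g||\phi|).$$

By rotational symmetry, $|J_\Phi(\gamma_1)\mathbf 1|\le|\Phi(\gamma_1)|\le2|g||\phi|$. Also $X^\top F_2(\gamma_1)=O(\Lambda_0g^2|\phi|^2)$. Substituting in (7) yields

$$X^\top\Pi F(\gamma_1)=\alpha g\big(\nabla g+O(\Lambda_0^2|g|)\big).\tag{21}$$

Errors of order $\hat O(\tau g^2)$ have been absorbed here, using $\tau<1/T$.

*Step 3: coordinates.* Take $\hat J$, $\mathsf L$ and $\mathcal D_0$ from Lemma IV.1 at $\gamma_0$. The matrix $\hat J-(X,0)\mathsf L$ is Hurwitz, with spectral gap at least $c\Lambda^{-2}$, and it agrees with $\hat J$ on $\ker\mathsf L$. Let $P$ solve its Lyapunov equation. By Section IV-A, the matrices $P$ and $P^{-1}$ and the derivative of $P$ are $\hat O(1)$. So are $\mathsf L$ and its derivative.

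Put $\Psi=(\gamma_1,0)$. Since $\mathsf LJ_\Psi=I+\hat O(\tau)$, the stated coordinates are regular. Let $f$ be the vector field (2). By (20),

$$J_\Psi\dot\xi+\dot w=f(\Psi)+\hat Jw+\hat O\big((\tau+|w|)|w|\big),\qquad f(\Psi)=\hat O(\tau|g|).\tag{22}$$

Differentiating $\mathsf Lw=0$ gives $\mathsf L\dot w=\hat O(|w||\dot\xi|)$. Applying $\mathsf L$ to (22) therefore gives
$$\dot\xi=\mathsf Lf(\Psi)+\hat O\big((\tau+|w|)(\tau|g|+|w|)\big).$$

By (13) and (21), $\mathsf Lf(\Psi)=-g\mathsf v$, where
$$\mathsf v=\alpha(X^\top\mathcal D_0X)^{-1}\big(\nabla g+O(\Lambda_0^2|g|)\big).$$
The singular values of $X$ lie in $[1/\Lambda_0,\Lambda_0]$. So the inverse matrix here has norm $O(\Lambda_0^2)$ and symmetric part at least $c\Lambda_0^{-2}I$. Under (17), it follows that $\nabla g^\top\mathsf v\ge c\alpha\Lambda_0^{-2}\tau^2$. This proves (18).

Finally, (22) gives $\dot w=\hat Jw+\hat O(\tau|g|+(\tau+|w|)|w|)$. Hence
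$$\dot W=-|w|^2+\hat O\big(\tau|g||w|+(\tau+|w|)|w|^2\big),$$
and (19) follows by Young's inequality. ∎

## V. LIMITS OF LOCAL SYNCHRONIZATION GUARANTEES

### A. Size of the region of attraction

Our example has a switch with two doubly exponentially close positions. Each position selects a different target for a second, much slower variable.

**Theorem V.1 (Small region of attraction).** *Let Assumption 1 hold, let $i_{dc}^*$ be the input of Lemma III.1, and fix $K_p\ge K_0$. For every large integer $m$, there is a graph with $n=\Theta(m)$ nodes and maximum degree at most $p+9$ on which (1) has steady states $z^*,z^{**}$ with these properties.*

1. *Both satisfy the eigenvalue condition.*
2. *The angle difference between some two converters changes by more than $1/8$ rad from $z^*$ to $z^{**}$.*
3. *Some solution with $|z(0)-z^*|\le2^{-2^{cn}}$ converges to $\mathcal S(z^{**})$.*

*In particular, $\operatorname{rad}(z^*)\le2^{-2^{cn}}$.*

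*Proof. Step 1: the circuit.* The inputs are $a\in(-0.1,0.1)$ and $b\in(0.1,0.3)$. Apply the gate $y\mapsto2y^2$ to the constant $\frac14$ a total of $m$ times, and to $b$ a total of $2m$ times. This produces
$$\epsilon=\tfrac12\,2^{-2^m},\qquad s_1(b)=\tfrac12(2b)^{4^m}.$$

Next compute $s_2=(8b-1)s_1$. Then, using only $a,\epsilon,s_1,s_2$, compute the two outputs
$$a(a-\epsilon),\qquad\epsilon s_2-as_1 .$$
These last three quantities need a bounded number of gates. We compute them up to fixed positive factors, halving to keep all variables in range.

Along the two chains, every gate except the first one applied to $b$ has derivative at most one. Thus $S=O(1)$. Each variable also has bounded derivatives of orders one to four in $(a,b)$. Lemma III.2 gives a network with $n=\Theta(m)$ nodes.

*Step 2: the steady states.* Both outputs vanish at $(a,b)=(\epsilon,\frac14)$ and at $(0,\frac18)$. Let $z^*$ and $z^{**}$ be the corresponding steady states with $\theta=0$. At both points, the Jacobian of the outputs is triangular with nonzero diagonal. Lemma III.2(b) and (c) give $\ker J_\Phi=\operatorname{span}\{\mathbf 1\}$, so (15) proves claim 1. Claim 2 follows from Lemma III.2(a), since $\arcsin\frac14-\arcsin\frac18>\frac18$.

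*Step 3: the slow family.* Let $\gamma_0(\theta,b)$ be given by (6), with $\vartheta=\vartheta(\theta,0,b)$ and $\psi=0$. Only the row of the second output is violated, and
$$g(b)=c\,\epsilon\,(8b-1)(2b)^{4^m}.$$

Call a quantity *negligible* if it is at most $0.6^{4^m}2^{\operatorname{poly}(m)2^m}$. The functions $s_1,s_2,g$ and their first two derivatives are negligible.

We verify Assumption 2. Let $\mathcal C$ consist of the vectors with zero mean on the marked fibers of $\theta$ and $b$. Take $h\in\mathcal C$ with $|J_{\Phi^\circ}h|\le1$. Its zero-sum part has norm at most one. By Lemma III.2(c), its fiber means satisfy
$$h^0=a'\,\partial_a\vartheta+O(\operatorname{poly}(m))$$
for some scalar $a'$. The row of the first output gives $|a'|\le\operatorname{poly}(m)/\epsilon$.

A variable that depends on $a$ depends on $b$ only through $s_1$ and $s_2$. By Lemma III.2(a), the product $\partial_a\vartheta\circ\partial_b\vartheta$ is therefore negligible. It follows that Assumption 2 holds with
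$$\Lambda_0=\operatorname{poly}(m),\qquad\Lambda=\operatorname{poly}(m)/\epsilon .$$

In Lemma IV.2, we thus have $T\le2^{\operatorname{poly}(m)2^m}$. Any fixed power of $T$ times a negligible quantity tends to zero. For $b>\frac18$,
$$0<g\le4^{-m}g',$$
so (17) holds for large $m$, and $g'\le\tau\le2g'$.

*Step 4: the trajectory.* Start at $\theta=0$, $b=\frac14$, $w=0$. This state is within $O(\sqrt n\,\epsilon)\le2^{-2^{cn}}$ of $z^*$. Consider the region
$$\tfrac18<b\le\tfrac14,\qquad W\le16T^2(gg')^2 .$$

In this region $|w|\le4T^{3/2}gg'$, so the right side of (18) is a negligible multiple of $gg'$. Hence

$$\frac{gg'}{2T}\le-\dot b\le3T\,gg'.\tag{23}$$

It follows that $|\frac{d}{dt}\log(gg')|\le3T|g'^2+gg''|$, which is negligible. On the boundary $W=16T^2(gg')^2$, inequality (19) gives $\dot W/W\le-1/(4T)$. So $W/(gg')^2$ strictly decreases on that boundary, and the solution cannot cross it.

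Since $gg'=O(b-\frac18)$, inequality (23) shows that $b$ decreases to $\frac18$ without reaching it. Then $g\to0$ and $w\to0$, which proves claim 3. ∎

For the converse, we use the following result [14, Thm. 1]. Let a set in $\mathbb R^k$, $k\ge2$, be defined by $k'$ polynomial equations. Suppose these polynomials and a further polynomial $f$ have integer coefficients of modulus at most $H$, and degree at most an even integer $d$. If the minimum of $f$ on a compact connected component is nonzero, then its modulus is at least

$$\big(2^{4-k/2}\max\{H,2k+2k'\}\,d^k\big)^{-k2^kd^k}.\tag{24}$$

**Theorem V.2 (Matching guarantee).** *Fix any algebraic data and a bound on the degree. On every graph with $n$ nodes obeying this bound, every steady state of (1) that satisfies the eigenvalue condition has*
$$\operatorname{gap}(z^*)\ge2^{-2^{O(n)}},\qquad\operatorname{rad}(z^*)\ge2^{-2^{O(n)}}.$$

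*Proof.* Remove the symmetry by passing to $(\gamma_k-\gamma_1)_{k\ge2}$, $\tilde v$ and $e^{-j\gamma_1}x$. The reduced system has dimension $O(n)$. Its Jacobian at $z^*$ is Hurwitz and has the same gap.

Write the steady state equations in the unknowns $\cos\gamma_k$, $\sin\gamma_k$, $\tilde v$ and $x$, with $\gamma_1=0$. Adjoin the data as unknowns constrained by their minimal polynomials. Then $z^*$, together with the data, is an isolated solution.

Adjoin also an eigenvalue $s$ and a unit eigenvector of the Jacobian, and clear denominators. The real system has $O(n)$ unknowns and equations, with bounded degrees and coefficients. Its connected components over $z^*$ are compact, and $s$ is constant on each. Applying (24) to $f=\operatorname{Re}s$ gives the bound on the gap.

On the unit ball around $z^*$, the first two derivatives of the reduced vector field are bounded by some $B=\operatorname{poly}(n)$. Let $P$ be as in (12), and let $w$ be the deviation from $z^*$. Then
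$$\tfrac{d}{dt}\,w^\top Pw\le-|w|^2+B\|P\||w|^3 .$$
The ball of radius $(2B\|P\|)^{-3/2}$ lies in a sublevel set on which this derivative is negative for $w\ne0$. Returning to the original coordinates costs a factor $\operatorname{poly}(n)$. Therefore

$$\operatorname{rad}(z^*)\ge\big(\min\{1,\operatorname{gap}(z^*)\}/n\big)^{O(n^2)},\tag{25}$$

which gives the bound on the radius. ∎

Take algebraic data in Theorem V.1. Over all graphs with at most $n$ nodes and degree at most $p+9$, the worst-case radius under the eigenvalue condition is then
$$2^{-2^{\Theta(n)}}.$$
By (25), the worst-case gap has the same order.

### B. Stability without the eigenvalue condition

**Theorem V.3 (Hardness).** *Fix the data as in Theorem V.1. Given a graph and a steady state $z^*$ of (1), it is coNP-hard to decide whether $\mathcal S(z^*)$ is locally asymptotically stable. This holds for graphs of degree at most $p+9$, with steady state angles drawn from a fixed finite set.*

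*Proof.* We use a sum-of-squares encoding in the manner of [8]. The following problem is NP-complete [15]: given triples of Boolean variables, is there an assignment that makes exactly one variable of each triple true? For an instance, put

$$g(y)=\sum_{i\ge1}(y_i^2-y_0^2)^2+\sum_{\text{triples }\{i,k,l\}}(y_0+y_i+y_k+y_l)^2 .$$

The zero set of $g$ is a cone. It contains a nonzero point exactly when the instance is satisfiable.

Near the origin, $g$ is the single output of a circuit of linear size. Build its network, and absorb the factor 6 of Lemma III.2(b) into $g$. Let $z^*$ correspond to $(\theta,y)=0$. Its angles lie in a fixed finite set, by (6) and Lemma III.2(a).

If the instance is satisfiable, steady states outside $\mathcal S(z^*)$ accumulate at $z^*$. So $\mathcal S(z^*)$ is not asymptotically stable.

Suppose the instance is unsatisfiable. By Lemma III.2, the family $\gamma_0(\theta,y)$ satisfies Assumption 2 near $y=0$ for some finite $\Lambda_0,\Lambda$. Here $\mathcal C$ consists of the vectors with zero mean on the marked fibers. Euler's identity gives $y^\top\nabla_yg\ge2g$, and hence $g\le\frac12|y||\nabla g|$. Thus (17) holds near $y=0$, where $\tau$ is also small.

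For $V=g^2+W/T^2$, inequalities (18) and (19) give
$$\dot V\le-\frac{\tau^2g^2}{T}-\frac{|w|^2}{2T^2}+o\big(\tau^2g^2+|w|^2\big)\qquad\text{as }(y,w)\to0 .$$
Since $g>0$ for $y\ne0$, the function $V$ is a strict Lyapunov function for the compact set $\mathcal S(z^*)$. So this set is asymptotically stable exactly when the instance is unsatisfiable. ∎

### C. Results in context

The small radius in Theorem V.1 comes from the wiring alone. No parameter or input is moved toward a bifurcation as $n$ grows. The result also holds for every fixed $K_p\ge K_0$, so additional DC-side damping does not remove it.

The explicit conditions in [1, Sec. V] involve each converter's steady state power and power factor. These quantities do not reveal the small radius. By (9), our steady states satisfy $\frac\mu2i=De$, and $D$ approaches $Y(0)I$ when $q$ and then $p$ are taken large. Every converter can thus operate arbitrarily close to the active and reactive power it would have in isolation. We verified the eigenvalue condition directly and did not use the conditions of [1, Sec. V].

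The construction is a worst case. It uses exactly identical components and lines with angle differences as large as $\pi$, and the drift in (23) is extremely slow.

## VI. CONCLUSIONS

We studied the model of [1] under Assumption 1, with sufficient damping and a suitable common input. For fixed algebraic data and a sufficiently large fixed degree bound, the eigenvalue condition guarantees a radius of attraction of $2^{-2^{\Theta(n)}}$ and no more. The condition cannot be replaced by a polynomial-time characterization of local asymptotic stability unless $\mathrm P=\mathrm{NP}$. Better uniform estimates must therefore use further information, such as a bound on the spectral gap or on the line angles. It remains open whether the same behavior occurs on radial networks.
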